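# A One-Square Proof of the Variance Bound for Adaptive Gradient Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of adaptive gradient quantization by Faghri et al. rests on a variance bound for arbitrary quantization levels under any $L^q$ normalization. Existing proofs split the coordinates into two groups, solve a maximization problem for each, and pass through an $L^p$ quasi-norm with $p<1$. We prove the bound by completing one square and summing over all coordinates. The argument gives an explicit constant, which one use of Bernoulli's inequality shows to be smaller than the original. For $1\le q\le 2$ and large dimension, this constant is exactly the worst-case relative variance.

## 1 Introduction

In data-parallel stochastic gradient descent (SGD), processors can save bandwidth by rounding each normalized gradient coordinate at random to one of a few levels. If the rounding is unbiased, its cost to the optimizer is the variance it adds. An adaptive method moves its levels during training, so its analysis needs a variance bound that holds wherever the levels are.

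Faghri et al. [1, Theorem 2] proved such a bound. It is their main theoretical result, and their convergence guarantees are derived from it. The difficulty lies in the bin $[0,\ell_1]$ next to zero. In every other bin, the variance of rounding a number $r$ is at most a constant times $r^2$. In the first bin it is $r(\ell_1-r)$, and no such constant exists. The known proof therefore handles this bin separately, using fractional powers of $r$.

In this paper, we bound the second moment of the rounded value by a single parabola,

$$\lambda r^2+\frac{\ell_1^2}{4\lambda},$$

on all of $[0,1]$. Summing this over the coordinates produces the Euclidean norm directly, and it only remains to choose $\lambda$.

### 1.1 Summary of contributions

- We give a short, self-contained proof of the variance bound of [1], for all levels, all dimensions and all $1\le q\le\infty$.
- The proof yields a strictly smaller constant in closed form. This constant is optimal when $q\le2$ and the dimension exceeds an explicit threshold.
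- The same square gives the bound of [1] for symmetric levels.

### 1.2 Related work

Alistarh et al. [2] bounded the variance for uniform levels under $L^2$ normalization. Ramezani-Kebrya et al. [3] analyzed nonuniform levels under the same normalization. They also obtained an $\Omega(\sqrt d)$ lower bound from the constant vector, and we reuse that example.

Horváth et al. [4] and Beznosikov et al. [5] treated exponentially spaced levels under general normalization. Like us, they work with second moments. They estimate the first bin separately, and their constant is weaker than that of [1]. The constant $\kappa$ below appears in [5] for infinite grids that have no first bin.

For arbitrary levels, Ramezani-Kebrya et al. [6, Theorem 1] replaced the infimum in the bound of [1] by an explicit expression. Nguyen et al. [7, Theorem 5.1] extended the bound to layer-wise quantization. Their proof keeps the splitting and both lemmas of [1].

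Our starting point is classical. Expanding $(h-a)(b-h)\ge0$ and applying the arithmetic–geometric mean inequality is a standard route to the Kantorovich and Pólya–Szegő inequalities; see Diaz and Metcalf [8]. What we add is the observation that, if the weight in this step is left free, the same inequality also covers the bin with $a=0$, whose Kantorovich constant is infinite. We have not found this argument in the quantization literature.

## 2 Preliminaries: unbiased quantization

Fix $1\le q\le\infty$, an integer $s\ge1$, and levels $0=\ell_0<\ell_1<\dots<\ell_{s+1}=1$. A *bin* is an interval $[a,b]=[\ell_j,\ell_{j+1}]$. For $r\in[a,b]$, let $h(r)$ equal $b$ with probability $(r-a)/(b-a)$, and $a$ otherwise. Then $\mathbb E[h(r)]=r$. If $r$ is itself a level, either adjacent bin gives $h(r)=r$.

The quantization of a nonzero $\mathbf v\in\mathbb R^d$ has coordinates

$$Q_{\boldsymbol\ell}(\mathbf v)_i=\|\mathbf v\|_q\,\operatorname{sign}(v_i)\,h(r_i),\qquad r_i=|v_i|/\|\mathbf v\|_q,$$

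and $Q_{\boldsymbol\ell}(\mathbf 0)=\mathbf 0$. The roundings in [1] are independent, but we will not need this.

Two numbers govern the variance:

$$\kappa=\max_{1\le j\le s}\frac{(\ell_j+\ell_{j+1})^2}{4\ell_j\ell_{j+1}}>1,\qquad x=\ell_1\,d^{1/\min\{q,2\}}.$$

We use one standard fact about norms. For $q\ge2$ we have $\|\mathbf v\|_q\le\|\mathbf v\|_2$, and for $q\le2$ Hölder's inequality gives $\|\mathbf v\|_q\le d^{1/q-1/2}\|\mathbf v\|_2$. In both cases,

$$d\,\ell_1^2\,\|\mathbf v\|_q^2\le x^2\,\|\mathbf v\|_2^2. \tag{1}$$

## 3 Theoretical guarantees

We state the results here and prove them in the appendices. With the constant $\epsilon_Q$, the following is Theorem 2 of [1]. The constant $\epsilon_*$ is the one our argument produces.

**Theorem 1 (Variance bound).** *For every $\mathbf v\in\mathbb R^d$, we have $\mathbb E[Q_{\boldsymbol\ell}(\mathbf v)]=\mathbf v$ and*

$$\mathbb E\big[\|Q_{\boldsymbol\ell}(\mathbf v)-\mathbf v\|_2^2\big]\le\epsilon_*\|\mathbf v\|_2^2,\qquad
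\epsilon_*=\begin{cases}\kappa-1+\dfrac{x^2}{4\kappa}&\text{if }x\le2\kappa,\\[2mm] x-1&\text{if }x\ge2\kappa.\end{cases} \tag{2}$$

*Moreover $\epsilon_*<\epsilon_Q$, where*

$$\epsilon_Q=\frac{(\rho-1)^2}{4\rho}+\inf_{0<p<1}K_p\,\ell_1^{2-p}\,d^{\frac{2-p}{\min\{q,2\}}},\qquad
\rho=\max_{1\le j\le s}\frac{\ell_{j+1}}{\ell_j},\qquad
K_p=\frac1{2-p}\Big(\frac{1-p}{2-p}\Big)^{1-p}.$$

Table 1 compares the two proofs. Ours makes no use of $p$ in bounding the variance. That parameter appears only at the end, to compare two numbers.

**Table 1:** Steps in the two proofs. Both also use (1).

| Step | Proof in [1, Appendix F] | Proof in Appendix A |
|---|---|---|
| Bins away from zero | Maximize a rational function | Complete a square |
| Bin next to zero | Maximize a difference of fractional powers | The same square |
| Summation | Two groups of coordinates, with exponents $2$ and $p$ | One sum of squares |
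| Comparing $L^p$ with $L^2$ for $p<1$ | Required | Not used |
| Resulting constant | An infimum over $p$ | Explicit, and below $\epsilon_Q$ by Bernoulli's inequality |

The improvement from $\epsilon_Q$ to $\epsilon_*$ does not change the order of growth in $d$. For $q\le 2$ and large $d$, however, it removes all the slack.

**Proposition 1 (Exact worst case).** *If $1\le q\le2$ and $d\ge(2\kappa/\ell_1)^q$, then*

$$\max_{\mathbf v\ne\mathbf 0}\frac{\mathbb E\big[\|Q_{\boldsymbol\ell}(\mathbf v)-\mathbf v\|_2^2\big]}{\|\mathbf v\|_2^2}=\epsilon_*=\ell_1d^{1/q}-1.$$

Faghri et al. also consider the symmetric levels $\pm\ell_1,\dots,\pm\ell_{s+1}$, which omit zero. Let $\widetilde Q_{\boldsymbol\ell}$ round each $v_i/\|\mathbf v\|_q$ without bias to its two neighbours among these levels, and multiply the result by $\|\mathbf v\|_q$. We recover their bound [1, Appendix J].

**Proposition 2 (Symmetric levels).** *For every $\mathbf v\in\mathbb R^d$,*

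$$\mathbb E\big[\|\widetilde Q_{\boldsymbol\ell}(\mathbf v)-\mathbf v\|_2^2\big]\le(\kappa-1+x^2)\|\mathbf v\|_2^2.$$

## 4 Conclusions

One parabola dominates the second moment of unbiased rounding on every bin, including the bin next to zero. This proves the variance bound for arbitrary levels, improves its constant, and identifies the worst case for $q\le2$ in high dimension. Any analysis that uses only unbiasedness and the variance bound of the quantizer may replace $\epsilon_Q$ by $\epsilon_*$.

## Broader impact

This paper simplifies the analysis of an existing compression method and changes no algorithm. We expect its main use to be in teaching, checking and extending that analysis.

## A Proof of Theorem 1 (variance bound)

We may assume $\mathbf v\ne\mathbf 0$. Unbiasedness follows from $\mathbb E[h(r)]=r$. Put $\lambda=\max\{\kappa,x/2\}$.

**The bound.** Let $r$ lie in a bin $[a,b]$. Since $(h(r)-a)(h(r)-b)=0$ and $(2\lambda r-a-b)^2\ge0$,

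$$\mathbb E[h(r)^2]=(a+b)r-ab\le\lambda r^2+\Big[\frac{(a+b)^2}{4\lambda}-ab\Big]. \tag{3}$$

The bracket equals $\ell_1^2/(4\lambda)$ if $a=0$. Otherwise it is at most zero, because $\lambda\ge\kappa$. Summing over the coordinates and using (1),

$$\mathbb E\big[\|Q_{\boldsymbol\ell}(\mathbf v)\|_2^2\big]\le\|\mathbf v\|_q^2\sum_{i=1}^d\Big(\lambda r_i^2+\frac{\ell_1^2}{4\lambda}\Big)\le\Big(\lambda+\frac{x^2}{4\lambda}\Big)\|\mathbf v\|_2^2=(1+\epsilon_*)\|\mathbf v\|_2^2 .$$

By unbiasedness, subtracting $\|\mathbf v\|_2^2$ gives (2).

**Comparison with $\epsilon_Q$.** With $t=b/a>1$, we have $(a+b)^2/(4ab)=1+(t-1)^2/(4t)$, which increases with $t$. So, in our notation, $\epsilon_Q=\kappa-1+\inf_pK_px^{2-p}$.

Let $0<p<1$. Bernoulli's inequality states that $y^{2-p}\ge1+(2-p)(y-1)$ for $y\ge0$. Taking $y=2\lambda(1-p)/(2-p)$ and dividing by $1-p$ gives $K_p(2\lambda)^{2-p}\ge2\lambda-1$. Since $x\le2\lambda$, it follows that

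$$K_px^{2-p}\ge(2\lambda-1)\Big(\frac{x}{2\lambda}\Big)^{2-p}\ge(2\lambda-1)\Big(\frac{x}{2\lambda}\Big)^{2}.$$

The right side does not depend on $p$. It equals $x-1$ if $\lambda=x/2$, and exceeds $x^2/(4\kappa)$ if $\lambda=\kappa$. As $\kappa>1$, both cases give $\epsilon_Q>\epsilon_*$. $\qquad\blacksquare$

*Remark.* The inequality $K_pz^{2-p}\ge z-1$, proved above at $z=2\lambda$, is a rescaling of Lemma 2 of [1]. There it is applied to each coordinate in the first bin. Here it serves only to match the published form of the constant.

## B Proof of Proposition 1 (exact worst case)

The hypothesis says that $x\ge2\kappa$, so Theorem 1 gives the upper bound $x-1$. Following [3], take $\mathbf v=(1,\dots,1)$. Each $r_i=d^{-1/q}=\ell_1/x$ lies in the first bin, so the equality in (3) gives $\mathbb E[h(r_i)^2]=\ell_1d^{-1/q}$. Hence

$$\mathbb E\big[\|Q_{\boldsymbol\ell}(\mathbf v)\|_2^2\big]=d^{2/q}\cdot d\cdot\ell_1d^{-1/q}=x\|\mathbf v\|_2^2,$$

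and the variance is $(x-1)\|\mathbf v\|_2^2$. $\qquad\blacksquare$

## C Proof of Proposition 2 (symmetric levels)

The derivation of (3) holds for any real $a<b$ and any $\lambda>0$. Take $\lambda=\kappa$. The bracket equals $\ell_1^2$ on the central bin $[-\ell_1,\ell_1]$ and is at most zero on every other bin. Summing and using (1) gives

$$\mathbb E\big[\|\widetilde Q_{\boldsymbol\ell}(\mathbf v)\|_2^2\big]\le(\kappa+x^2)\|\mathbf v\|_2^2.$$

Since $\widetilde Q_{\boldsymbol\ell}$ is unbiased, subtracting $\|\mathbf v\|_2^2$ proves the claim. $\qquad\blacksquare$
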